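# Chattering at the Entry of Singular Arcs in Constrained Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an optimal control passes from its bounds to the singular regime in the distributed tracking problem for the heat equation without control cost. The singular arc has order one, which suggests a single jump. We prove two theorems showing that diffusion produces infinitely many switchings instead. Neither assumes anything about the shape of the optimal control.

The first holds in every dimension, for smooth data compatible with the boundary condition, large control bounds and no state constraint. The control chatters in time at every point of a prescribed compact set on which the initial error and its gradient do not vanish. The switching times obey a universal asymptotic law.

The second holds in one space dimension, for bounds of any size, and allows state constraints under the qualification condition of Bergounioux and Tiba. It applies where these constraints are inactive and the singular control is strictly admissible with Lipschitz margins. The entry time has bounded variation, and at almost every point either its derivative vanishes or the control chatters.

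**Keywords:** Generalized Bang-Bang Principle, Singular Arc, Fuller Phenomenon, Free Boundary

**AMS subject classification.** 49K20, 49K30, 35R35

## 1 Formulation of the Problem

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, $Q=\Omega\times]0,T[$, $\Sigma=\partial\Omega\times]0,T[$, $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$. Our problem is

$$(P)\qquad \text{Min}\ \frac12\int_Q(y-z_d)^2\,dx\,dt$$

subject to

$$Ly=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0,\tag{1.1}$$

$$a\le u\le b,\qquad e\le y\le g\qquad\text{a.e. in }Q.\tag{1.2}$$

Here $f,a,b,z_d\in L^\infty(Q)$, $a\le b$, and $y_0\in C(\bar\Omega)$ vanishes on $\partial\Omega$. We write $Y(u)$ for the solution of (1.1). Either the state constraint is absent ($-e=g=\infty$), or $n=1$, $e,g\in C(\bar Q)$, and the following condition of Bergounioux and Tiba [3] holds:

$$(\mathcal E)\qquad \exists\,\alpha>0,\ \exists\,\tilde u\ \text{ with }\ a\le\tilde u\le b,\qquad e\le Y(\tilde u-\alpha)\le Y(\tilde u+\alpha)\le g .$$

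There is a unique optimal pair $[y^*,u^*]$. Put $Q^o=\{e<y^*<g\}$.

By the generalized bang-bang principle ([3, Corollary 3.1]; see also Tröltzsch [15]), at almost every point of $Q^o$ one has $u^*=a$, $u^*=b$ or $y^*=z_d$. In the third regime $u^*$ is the *singular control* $u_s=Lz_d-f$. The principle does not say how this regime is reached, and that is our question.

We fix an open set $G\subset Q^o$ such that

$$(\mathcal H)\qquad \lambda_+=u_s-a\ \text{ and }\ \lambda_-=b-u_s\ \text{ are positive and locally Lipschitz in }G .$$

The *singular set* $S$ is the interior of $\{y^*=z_d\}\cap G$, and $\partial S$ is its boundary in $G$.

We say that $u^*$ *chatters* at $(x,\tau)\in\partial S$ if $(x,t)\in S$ for $t>\tau$ close to $\tau$, and there are times $t_k\uparrow\tau$ such that $u^*(x,\cdot)$ equals $a$ and $b$ alternately on the intervals $]t_k,t_{k+1}[$, with

$$\lim_{k\to\infty}\frac{\tau-t_k}{\tau-t_{k+2}}=\rho .\tag{1.3}$$

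The number $\rho>1$ depends only on $\lambda_+/\lambda_-$ at $(x,\tau)$ and is defined in Proposition 2.3. When $\lambda_+=\lambda_-$, $\rho^{-1/2}\approx0.242$ is Fuller's ratio. Pointwise statements refer to the representative of $u^*$ given by (2.1) below.

The main results are the following.

- **Theorem 3.1** (any $n$, no state constraint, $-a=b=M$, smooth compatible data). Let $v_0=y_0-z_d(\cdot,0)$, and let $K\subset\Omega$ be a compact set on which $v_0\ne0$ and $\nabla v_0\neq0$. For large $M$ and every $x\in K$, the control chatters at a time $\tau(x)\sim|v_0(x)|/M$ and is singular afterwards. Its $k$-th switching time satisfies $\tau(x)-t_k(x)\sim\sigma_k|\nabla v_0(x)|^2/M^2$, where the $\sigma_k$ are absolute constants.
- **Theorem 3.2** ($n=1$, only the hypotheses above). The entry time $\tau(x)$ into $S$ has bounded variation. There is an open set of points $x$ at which $u^*$ chatters, and $\tau'=0$ almost everywhere outside it. On an interval where $\tau$ is continuous and no chattering occurs, $\tau$ is constant.

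For ordinary differential equations, chattering was discovered by Fuller [10]. Its ubiquity is due to Kupka [11] and to Zelikin and Borisov [16]. By the junction theorem of McDanell and Powers [14], a singular arc of even order with strictly admissible control cannot be joined in a piecewise analytic way. In $(P)$ the control already appears in the second time derivative of the adjoint state, so the order is one. Indeed, if the Laplacian is dropped and $f=z_d=0$, $-a=b=M$, the optimal control jumps at most once.

For partial differential equations, Zelikin and Manita [17] found chattering for a beam. Bonnans [6] studied singular arcs of parabolic equations with a scalar control. Christof [7] constructed a terminal target for which a parabolic boundary control switches infinitely often. Ferreri, Mazari-Fouquer and Prunier [9] studied the regularity of the interface between the two bang regions.

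Several of our tools have antecedents.

- Compact support for higher order equations with absorption goes back to Berkovitz and Pollard [4] and to Bernis [5].
- The auxiliary regularity theorem of Section 2 linearizes the problem by means of tangential derivatives, following Andersson [2] and Aleksanyan [1]. It compares two derivatives of the solution, as in De Silva and Savin [8].
- The weighted inequality in Proposition 3.4 is in the spirit of Maz'ya's weighted positivity method; see [13].

The theorem of Section 2 assumes that the adjoint state is close to a Fuller solution. In Section 3 we show that this closeness follows from the problem itself.

## 2 The Optimality System

**Proposition 2.1** *There is $p\in C(Q^o)$ such that $L^*p=y^*-z_d$ in $Q^o$, $u^*=a$ a.e. on $\{p>0\}$ and $u^*=b$ a.e. on $\{p<0\}$.*

*Proof.* Without state constraint, $p$ is the usual adjoint state, which vanishes on $\Sigma$ and at $t=T$.

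Otherwise we penalize the state equation as in [3]. Let $(u_\varepsilon,\xi_\varepsilon)$ minimize $\frac12\|Y(u+\xi)-z_d\|_{L^2}^2+\frac1{2\varepsilon}\|\xi\|_{L^2}^2$ over the pairs with $a\le u\le b$ and $e\le Y(u+\xi)\le g$. Put $y_\varepsilon=Y(u_\varepsilon+\xi_\varepsilon)$ and $p_\varepsilon=-\xi_\varepsilon/\varepsilon$. Since $n=1$, the map $Y:L^2(Q)\to C(\bar Q)$ is compact. Hence $\xi_\varepsilon\to0$, $u_\varepsilon\rightharpoonup u^*$, and $y_\varepsilon\to y^*$ uniformly. Every admissible pair satisfies

$$\int_Qp_\varepsilon(\xi-\xi_\varepsilon)\le\int_Q(y_\varepsilon-z_d)\,(Y(u+\xi)-y_\varepsilon).$$

We make three choices.

- The pair $(\tilde u,\alpha\operatorname{sign}p_\varepsilon)$ is admissible by $(\mathcal E)$, and it bounds $p_\varepsilon$ in $L^1(Q)$.
- The pairs $(u_\varepsilon,\xi_\varepsilon\pm L\varphi)$, with $\varphi$ a small test function, give $L^*p_\varepsilon=y_\varepsilon-z_d$ on any fixed $Q'\Subset Q^o$ for small $\varepsilon$.
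- The pairs $(u,\xi_\varepsilon+u_\varepsilon-u)$ give $u_\varepsilon=a$ on $\{p_\varepsilon>0\}$ and $u_\varepsilon=b$ on $\{p_\varepsilon<0\}$.

By interior estimates, a subsequence of $p_\varepsilon$ converges locally uniformly in $Q^o$. Its limit has the required properties. $\square$

Put $\mathcal L=LL^*=-\partial_t^2+\Delta^2$. For $z=(x,t)$ let $Z_r(z)=B_r(x)\times]t-r^2,t+r^2[$. We denote by $\|w\|_{z,r}$ the quadratic mean of $w$ on $Z_r(z)$, and we set

$$p_{z,r}(X,s)=r^{-4}p(x+rX,t+r^2s).$$

The centre $z$ is omitted when it is the origin. The $L^q$ theory of the heat equation [12], applied twice, and the hypoellipticity of $\mathcal L$ give

$$\|w\|_{W^{4,2}_q(Z_r)}\le C\big(\|w\|_{L^1(Z_1)}+\|\mathcal Lw\|_{L^q(Z_1)}\big),\qquad r<1,\ 1<q<\infty .$$

In $G$ we have $\mathcal Lp=u^*-u_s$. The derivatives of a Sobolev function vanish a.e. on its zero set. Therefore

$$\mathcal Lp+h=0,\qquad h=u_s-u^*=\lambda_+1_{\{p>0\}}-\lambda_-1_{\{p<0\}},\tag{2.1}$$

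and $S$ is the interior of $\{p=0\}\cap G$.

From now on, a *solution* is any function satisfying $\mathcal Lp+\lambda_+1_{\{p>0\}}-\lambda_-1_{\{p<0\}}=0$, where $\lambda=(\lambda_+,\lambda_-)$ is Lipschitz with values in a fixed compact subset of $]0,\infty[^2$. The set $S$ is the interior of its zero set. This class is invariant under $p\mapsto p_{z,r}$, spatial isometries and time reversal.

A locally bounded sequence of solutions whose coefficients converge locally uniformly has a subsequence converging to a solution. The convergence is locally uniform for $p$, $p_t$ and the spatial derivatives of order at most three.

**Proposition 2.2** *(i) If $w\in W^{4,2}_{2,loc}(Z_1)$ satisfies $w\mathcal Lw+\mu\le\Lambda|w|$, with a function $\mu\ge0$ and a constant $\Lambda$, then for $r<1$*

$$\int_{Z_r}\big(w_t^2+|\nabla w|^2+|\nabla^2w|^2+\mu\big)\le C(r)\,(\|w\|_1^2+\Lambda^2).\tag{2.2}$$

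*(ii) There is $\delta>0$ such that a solution with $\|p\|_{z,r}\le\delta r^4$ vanishes in $Z_{r/2}(z)$.*

*Proof.* (i) Let $\eta$ be a cut-off function and $W=\eta^2w$. Both $\eta^2L^*w$ and $\eta^{-2}L^*(\eta^4w)$ differ from $L^*W$ by $O(\eta|\nabla w|+|w|)$. Hence

$$\int L^*w\,L^*(\eta^4w)\ge\frac12\int(W_t^2+|\Delta W|^2)-C\int(\eta^2|\nabla w|^2+w^2).$$

The identity $\int\nabla w\cdot\nabla W=-\int w\Delta W$ gives $\int\eta^2|\nabla w|^2\le C\int(|w||\Delta W|+w^2)$, and (2.2) follows.

(ii) Let $\varepsilon=\|p\|_1>0$. Apply (2.2) with $\mu=c|p|$ and $\Lambda=0$. Then $p/\varepsilon$ is bounded in $H^1(Z_{1/2})$ and is $O(\varepsilon)$ in $L^1(Z_{1/2})$. By interpolation, $\|p\|_{1/2}\le\varepsilon/16$ if $\varepsilon$ is small, that is, $\|p_{1/2}\|_1\le\|p\|_1$. Iterating, the means of $p^2$ at the centre tend to zero. It remains to use all centres in $Z_{1/2}$ and to rescale. $\square$

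We shall often use the following consequence of (ii).

$(\mathcal D)$ *If solutions $p_k$ converge locally uniformly to $P$, every compact subset of $S(P)$ lies in $S(p_k)$ for large $k$. If $z_k\in\partial S(p_k)$ and $z_k\to z$, then $z\notin S(P)$, and $P$ and its first derivatives vanish at $z$.*

**Remark 2.1** When there is no state constraint and $(\mathcal H)$ holds uniformly in $Q$, assertion (ii) applies to the adjoint state extended by zero, in every cylinder contained in $\{t>0\}$. Indeed, $\eta^4p$ vanishes on $\partial Q$, so the same computation is valid with integrals over $Q$.

**Remark 2.2** The set $\{p=0\}\setminus S$ is negligible, so nothing is lost by working with $S$. To see this, let $z$ be a parabolic density point of $\{p=0\}$ and $m(r)=\sup_{Z_1}|p_{z,r}|$. The functions $p_{z,r}/\max(\delta,m(r))$ are equicontinuous in $Z_{1/2}$ and tend to zero in measure. Hence $m(r/2)\le\frac12\max(\delta,m(r))$ for small $r$, and (ii) gives $z\in S$.

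We next consider, for constant $\lambda$, the solutions depending on one space variable:

$$\phi''''+\lambda_+1_{\{\phi>0\}}-\lambda_-1_{\{\phi<0\}}=0 .\tag{2.3}$$

This is the adjoint equation of Fuller's problem. A solution on $\mathbb R$ that vanishes on $]-\infty,0]$, but in no neighbourhood of $0$, is called a *profile*. The following facts are essentially classical [10, 16].

**Proposition 2.3** *Profiles exist and are unique up to the scaling $\phi\mapsto r^{-4}\phi(r\,\cdot)$. There is $\rho>1$, depending only on $\lambda_+/\lambda_-$, such that $\phi(\rho s)=\rho^4\phi(s)$. The positive zeros are simple and form a sequence $(s_k)_{k\in\mathbb Z}$ with $s_{k+2}=\rho s_k$. In particular,*

$$|\phi(s)|+s|\phi'(s)|\ge cs^4\qquad(s>0).\tag{2.4}$$

*A nonzero solution of (2.3) on an interval, vanishing near the left end, is the restriction of a translated profile.*

*Proof.* Take a solution as in the last assertion, with support starting at $0$. Put $j=\lambda_+\phi^++\lambda_-\phi^-$. By differentiation,

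$$\phi'\phi'''-\tfrac12\phi''^2+j=0,\qquad \phi'\phi''-\phi\phi'''=\int_0^s(\phi''^2+j)>0\quad(s>0).$$

At a positive zero, $\phi',\phi'',\phi'''$ therefore have the same sign, and their moduli are $A$, $B$, $B^2/(2A)$ with $A,B>0$. Zeros accumulate at $0$, since otherwise $|\phi|=-\lambda_\pm s^4/24$ for small $s>0$.

At distance $s$ after a zero,

$$|\phi|=As+\frac B2s^2+\frac{B^2}{12A}s^3-\frac{\lambda_\pm}{24}s^4 .$$

This polynomial has a unique positive root $l$. Put $\xi=Bl/A$ and $\kappa=B^3/A^2$, and use a hat for the values at the next zero. Then

$$\lambda_\pm l^3=2A(\xi^2+6\xi+12),\qquad \hat A=\frac{A(\xi+6)^2}{12},\qquad \hat B=\frac{A(\xi+4)(\xi+6)}{2l},$$

and so

$$\kappa=\frac{\lambda_\pm\xi^3}{2(\xi^2+6\xi+12)},\qquad\hat\kappa=\frac{9\lambda_\pm(\xi+4)^3}{(\xi+4)^3+8}\in[8\lambda_\pm,9\lambda_\pm].$$

We have $d\log\kappa/d\log\xi\ge1$ and $0\le d\log\hat\kappa/d\log\xi\le1/3$. Thus two consecutive steps define a contraction in the variable $\log\kappa$. Our solution gives a bounded backward orbit of this contraction, which must be its fixed point.

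The data at $s_{k+2}$ are therefore those at $s_k$ rescaled by a fixed factor $\rho$, and $\rho>1$ because $\hat A>3A$. The solution is determined by the value of $A$ at one upward zero. Conversely, the fixed point generates a profile. $\square$

For $\lambda_+=\lambda_-$ the fixed point satisfies $\xi^3(\xi+6)=18(\xi+4)^3$, whence $\xi\approx23.08$ and $\rho^{1/2}\approx4.13$.

We now fix a constant $\lambda^0$ and write $x=(x',x_n)$. We treat two families $\mathcal P$ of solutions with coefficient $\lambda^0$ together:

- **(F)** $\mathcal P=\{\phi(x_n):\phi\text{ a profile}\}$, with $\partial_*=\partial_n$ and $m=3$;
- **(T)** $\mathcal P=\{\frac12\lambda_+^0(-t)_+^2\}$, with $\partial_*=\partial_t$ and $m=2$.

Both are compact and scale invariant. The symbol $D'$ collects the derivatives in the $n$ coordinate directions other than $\partial_*$, and $\partial_\zeta$ is the derivative along $\zeta\in\mathbb R^{n+1}$.

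Near a zero of a solution $p$ at which $\partial_np\ne0$, the zero set is a graph $x_n=\beta(x',t)$. There $w=\partial_\zeta p$ satisfies

$$\mathcal Lw+\frac{\lambda_++\lambda_-}{|\partial_np|}\,w\,\delta(x_n-\beta)=O(|\partial_\zeta\lambda|).\tag{2.5}$$

Where $p\ne0$, the same equation holds without the Dirac term.

**Proposition 2.4** *Let solutions $p_k$ and their coefficients $\lambda^k$ converge uniformly in $Z_2$ to $P\in\mathcal P$ and $\lambda^0$. Let $w_k=\partial_{\zeta_k}p_k$ satisfy $\|w_k\|_1\le1$, and assume $\|\partial_{\zeta_k}\lambda^k\|_\infty\to0$. Then a subsequence of $w_k$ converges in $L^2_{loc}(Z_1)$ to a function $w$, and there is $c$ such that*

$$|c|\le C_0,\qquad |w+c\,\partial_*P|\le C_0r^{m+1/2}\ \text{ in }Z_r\quad(r\le1/8),\tag{2.6}$$

*where $C_0$ depends only on $n$ and $\lambda^0$.*

*Proof.* By the monotonicity of (2.1), the difference quotients of $p_k$ along $\zeta_k$ satisfy the hypothesis of Proposition 2.2(i) with $\Lambda\to0$. This gives compactness, and $w_t,\nabla^2w\in L^2_{loc}$. By $(\mathcal D)$, $w=0$ on the half-space $S(P)$.

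In case (T), $\mathcal Lw=0$ for $t<0$, and $w$ has zero trace at $t=0$. The odd reflection of $w|_{t<0}$ solves the same equation and is smooth. Hence $w=\text{const}\cdot t+O(r^3)$ for $t<0$, which proves (2.6).

In case (F), the zero set of $p_k$ near a plane $x_n=s_j$ is a graph converging to this plane. The traces of $w_k$ on it converge in $L^2_{loc}$. So (2.5) gives

$$\mathcal Lw+Vw=0\ \text{ in }\{x_n>0\},\qquad V=\sum_j\frac{\lambda^0_++\lambda^0_-}{|\phi'(s_j)|}\,\delta(x_n-s_j).$$

By (2.4) and Hardy's inequality, $\int V\varphi^2\le C\int(\partial_n^2\varphi)^2$ when $\varphi$ vanishes for $x_n<0$. By density we may test the equation with $\eta^4w$, and likewise for the difference quotients of $w$ in $(x',t)$. Since $V\ge0$, (2.2) holds for all tangential derivatives of $w$.

Consequently $(x',t)\mapsto w(x',\cdot,t)\in H^2(0,1/2)$ is smooth for $|x'|,|t|\le1/4$, with uniform bounds. For fixed $(x',t)$ and $s=x_n$ we obtain

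$$w''''+Vw=F,\qquad\|F\|_{L^2(0,1/2)}\le C,\qquad w=O(s^{3/2}).$$

The map $\mathcal M:v\mapsto v(\cdot/\rho)$ acts on the four-dimensional space of solutions of $v''''+Vv=0$ on $]0,\infty[$. The solutions $\phi'$ and $4\phi-s\phi'$ are eigenvectors with eigenvalues $\rho^{-3}$ and $\rho^{-4}$. The skew form $v_1v_2'''-v_1'v_2''+v_1''v_2'-v_1'''v_2$ is independent of $s$ and nondegenerate, and $\mathcal M$ multiplies it by $\rho^{-3}$. The other two eigenvalues are therefore $1$ and $\rho$.

Let $U_j$ be the Cauchy data of $w(\rho^{-j}\cdot)$ at a fixed point of $]0,1/2[$ where $\phi\ne0$. Then

$$U_{j+1}=\mathcal MU_j+O(\rho^{-7j/2}),\qquad U_j\to0.$$

Summing from infinity shows that the components for the eigenvalues $1$ and $\rho$ are $O(\rho^{-7j/2})$. Summing from zero gives the same bound for the eigenvalue $\rho^{-4}$. The last component is a constant multiple of $\rho^{-3j}$ plus $O(\rho^{-7j/2})$.

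Thus $w=-c(x',t)\phi'(s)+O(s^{7/2})$. The coefficient $c$ is a bounded linear functional of $(w,F)$, so it is Lipschitz in $(x',t)$. This proves (2.6). The constants are uniform, since all profiles are obtained from one by scalings with $r\in[1,\rho]$. $\square$

Fix $\vartheta\in]0,1/8[$ with $C_0\vartheta^{1/4}\le1/4$. For a solution in $Z_2$ put $\ell=\|\lambda-\lambda^0\|_{W^{1,\infty}(Z_2)}$. Given $\delta_1>0$, a scale $r$ is *good* at $z$ if $p_{z,r}$ is within $\delta_1$ of $\mathcal P$ in $L^\infty(Z_2)$.

**Proposition 2.5** *For every sufficiently small $\delta_1$ there are $\delta_2>0$ and $C$ with the following properties. Let $\ell\le\delta_2$ and $r_j=\vartheta^j$.*

*(i) Suppose $r_0,\dots,r_{J-1}$ are good at the origin. Let $\zeta\in\mathbb R^{n+1}$ and $E=\|\partial_\zeta p\|_1+\ell|\zeta|$. There are $c_0=0,c_1,\dots,c_J$ such that*

$$|c_{j+1}-c_j|\le CEr_j^{1/4},\qquad\|\partial_\zeta p+c_j\partial_*p\|_{r_j}\le CEr_j^{m+1/4}.\tag{2.7}$$

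*(ii) If $0\in\partial S$, $r_j$ is good and $\|D'(p_{r_j})\|_1\le\delta_2$, then $r_{j+1}$ is good.*

*Proof.* (i) Suppose that the scale $1$ is good and $\ell\le\delta_1$. Put $N=\|\partial_\zeta p\|_1+\delta_1^{-1}\|\partial_\zeta\lambda\|_\infty$. If $\delta_1$ is small, there is $c$ such that

$$|c|\le C_0N,\qquad\|\partial_\zeta p+c\,\partial_*p\|_\vartheta\le\tfrac12\vartheta^{m+1/4}N .$$

Otherwise, counterexamples with $\delta_1\to0$, normalized by $N=1$, would contradict Proposition 2.4.

Apply this at scale $r_j$ to $\partial_{\zeta_j}=\partial_\zeta+c_j\partial_*$. With $e_j=r_j^{-m-1/4}\|\partial_{\zeta_j}p\|_{r_j}$ we get

$$e_{j+1}\le\tfrac12\big(e_j+\delta_1^{-1}\ell|\zeta_j|\big),\qquad|c_{j+1}-c_j|\le C_0r_j^{1/4}\big(e_j+\delta_1^{-1}\ell|\zeta_j|\big).$$

Put $E'=e_0+2\delta_1^{-1}\ell|\zeta|$ and $C_1=2C_0/(1-\vartheta^{1/4})$. If $\ell\le\delta_1/(2C_1)$, induction gives $e_j\le E'$ and $|c_j|\le C_1E'$, and (2.7) follows.

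(ii) We may take $j=0$. If no $\delta_2$ works, a sequence of counterexamples converges in $Z_1$ to a solution $P$ with $D'P=0$, within $\delta_1$ of $\mathcal P$.

In case (F), $P$ vanishes near $x_n=-1/2$ by Proposition 2.2(ii). For $x_n>-1/2$ it is thus zero or a translated profile. By $(\mathcal D)$ and (2.4), it is a profile starting at $0$.

In case (T), $P$ vanishes near $t=1/2$ and is positive at $t=-1/2$. Since $(PP_t)_t=P_t^2+hP\ge0$, it has no zero before the end $t_*$ of its support in $]-1,1/2[$. So $P=\frac12\lambda_+^0(t_*-t)_+^2$ on this interval, and $t_*=0$ by $(\mathcal D)$.

In both cases $P_\vartheta$ coincides in $Z_2$ with an element of $\mathcal P$, a contradiction. $\square$

**Theorem 2.1** *There is $\delta_0=\delta_0(n,\lambda^0)>0$ with the following property. Let $p$ be a solution in $Z_2$ such that $\ell\le\delta_0$ and $|p-\phi(x_n)|\le\delta_0$ for a profile $\phi$ with coefficient $\lambda^0$. Then, in the box $\mathcal B=\{|x'|,|x_n|,|t|<1/4\}$,*

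$$S=\{x_n<\gamma(x',t)\},\qquad\|\gamma\|_{C^{1,1/8}}\le C.$$

*With $D'=(\nabla',\partial_t)$, at the points where $d=x_n-\gamma>0$ we have*

$$|p|+d\,|\partial_np|\ge cd^4,\qquad|D'p+\partial_np\,D'\gamma|\le Cd^{13/4}.\tag{2.8}$$

*If $\zeta\in\mathbb R^{n+1}$ has component $\zeta_n$ along $x_n$ and remaining components $\zeta'$, then*

$$|\zeta_n-\zeta'\cdot D'\gamma|\le C\big(\|\partial_\zeta p\|_{3/2}+\ell|\zeta|\big).\tag{2.9}$$

*Finally, suppose $\gamma_t\neq0$ at a point $(x,\tau)\in\partial S\cap\mathcal B$. Near $\tau$, the function $p(x,\cdot)$ vanishes on one side. On the other side its zeros are simple and form a monotone sequence $t_k\to\tau$ satisfying (1.3).*

*Proof.* We use case (F). In Steps 1 and 2, $o(1)$ refers to $\delta_0\to0$.

*Step 1: all scales are good.* By $(\mathcal D)$ and (2.4), every $z\in\partial S\cap Z_1$ is within $o(1)$ of $\{x_n=0\}$. So $p_{z,1/2}$ is within $o(1)$ of $\mathcal P$, and $\|D'(p_{z,1/2})\|_1=o(1)$.

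At a good scale $r$ we have $cr^3\le\|\partial_np\|_{z,r}\le Cr^3$. Apply Proposition 2.5(i) to the $n$ tangential directions, for which $E=o(1)$. It gives $\|D'p\|_{z,r}\le CEr^3$ as long as the scales are good, and then Proposition 2.5(ii) applies. By induction, all scales $\vartheta^j/2$ are good at $z$.

Passing to the limit in (2.7), we find $\theta(z)\in\mathbb R^n$, with $|\theta(z)|=o(1)$, such that

$$\|D'p+\theta(z)\partial_np\|_{z,r}\le Cr^{13/4}\qquad(r\le1/2).\tag{2.10}$$

Comparing (2.10) at two points shows that $\theta$ is Hölder continuous with exponent $1/4$ for the parabolic distance. Comparing it with (2.7) for a general $\zeta$ gives (2.9) with $\theta$ in place of $D'\gamma$.

*Step 2: the graph.* Let $r$ be good at $z$, with $\delta_1$ small. By Proposition 2.2(ii), the points of $Z_r(z)$ with $x_n-x_n(z)\le-\vartheta r/2$ lie in $S$. By (2.4), those with $x_n-x_n(z)\ge\vartheta r/2$ satisfy $|p|+r|\partial_np|\ge cr^4$.

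For $|x'|,|t|<1/2$, the line in the direction $x_n$ meets $\partial S$ near $x_n=0$. Applying the preceding observation at all scales, we see that $S$ is the subgraph of a function $\gamma=o(1)$ which is Lipschitz for the parabolic distance. We also obtain the first inequality of (2.8). From now on we regard $\theta$ as a function of $(x',t)$.

*Step 3: a pointwise form of (2.10).* Take a point at height $d$ above $z\in\partial S$ and rescale by $d$. The function $w=d^{-13/4}(D'p+\theta(z)\partial_np)$ becomes bounded in $L^2$ on a box of fixed size around this point. By (2.2), so does $\nabla w$.

If the box is small, then either $p\neq0$ in it or the rescaled $|\partial_np|$ is bounded below. So (2.5) reads $\mathcal Lw=\partial_nF_1+F_2$, where $F_2$ is bounded and $|F_1|\le C\sup_{x_n}|w|$.

If $w,\nabla w\in L^q$, then $F_1\in L^q$, and hence $w\in W^{2,1}_q$ in a smaller box. The Sobolev embedding then raises $q$. After finitely many steps $w$ is bounded, that is,

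$$|D'p+\theta(x',t)\partial_np|\le Cd^{13/4}.\tag{2.11}$$

*Step 4: $D'\gamma=\theta$.* Restrict $(x',t)$ to a short segment, parametrized by arclength $\sigma\in[0,\sigma_0]$, with direction $\zeta'$. Define $X$ by $X(0)=\gamma(0)$ and $X'=\theta\cdot\zeta'$. Let $\mu=\max|\gamma-X|$ be attained at $\sigma_1$.

For $|s|\le\mu$, (2.11) shows that the derivative of $p$ along the curve $x_n=X(\sigma)+s$ is $O(\mu^{13/4})$. Let $s$ range between $0$ and $(\gamma-X)(\sigma_1)$. For one of the values $\sigma=0$ and $\sigma=\sigma_1$, $p$ vanishes on this range. For the other, its maximum modulus is at least $c\mu^4$.

Thus $c\mu^4\le C\sigma_0\mu^{13/4}$, that is, $\mu\le C\sigma_0^{4/3}$. This proves $D'\gamma=\theta$, and with it the regularity of $\gamma$, (2.8) and (2.9).

*Step 5: the switching times.* Let $z=(x,\tau)$, and let $\nu$ be the outer spatial unit normal to $S$ at $z$. By (2.10), $(\mathcal D)$ and Proposition 2.3, every sequence $r\to0$ has a subsequence along which $p_{z,r}\to\tilde\phi(\nu\cdot X)$. Here $\tilde\phi$ is a profile for the coefficient $\lambda(z)$.

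Put $q(s,t)=p(x',\gamma(x',t)+s,t)$. Then $|q_t|\le Cs_+^{13/4}$ and $|q_{ss}|\le Cs_+^2$. Hence $r^{-4}q(rs,\tau+r\sigma)\to\tilde\phi(\nu_ns)$ in $C^1_{loc}(\mathbb R^2)$. It follows that

$$r^{-4}p(x,\tau+r\sigma)\to\tilde\phi\big(-\nu_n\gamma_t(x',\tau)\,\sigma\big)\quad\text{in }C^1_{loc}(\mathbb R).$$

On the side where the limit is not identically zero, its zeros are simple and have ratio $\rho$ in steps of two. Since the sequence $r\to0$ was arbitrary, the last assertion follows. $\square$

We call $z\in\partial S$ a *Fuller point* if, after a translation, a spatial isometry and a rescaling, it lies in a box $\mathcal B$ to which Theorem 2.1 applies. These points form a relatively open subset of $\partial S$.

## 3 The Junction Theorems

### 3.1 A First Case: Large Control Bounds

In this subsection $n$ is arbitrary, and we assume:

$(\mathcal A)$ *There is no state constraint, and $-a=b=M$ is a constant. The target $z_d\in C^2(\bar Q)$ vanishes on $\Sigma$, $u_s$ is Lipschitz in $\bar Q$, and $v_0=y_0-z_d(\cdot,0)\in C^2(\bar\Omega)$.*

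For large $M$, hypothesis $(\mathcal H)$ holds with $G=Q$.

Put $\varepsilon=M^{-1/2}$. Except in the statement of Theorem 3.1, we replace $p$ by $Mp(\varepsilon x,\varepsilon^2t)$, extended by zero beyond the final time. It solves (2.1) with $\|\lambda_\pm-1\|_{W^{1,\infty}}\le C\varepsilon^2$. The function $L^*p$ has initial value $\omega(x)=v_0(\varepsilon x)$.

Let $m_0=\max|v_0|$, and let

$$\bar p(x,t)=\tfrac12\operatorname{sign}\omega(x)\,\big(|\omega(x)|-t\big)_+^2$$

be the adjoint state of the problem without diffusion.

**Proposition 3.1** *For small $\varepsilon$, $p=0$ when $t\ge m_0+1$. For every unit ball $B$ in $\Omega/\varepsilon$,*

$$\|p-\bar p\|_{H^1(B\times]0,\infty[)}\le C\varepsilon^2 .\tag{3.1}$$

*Proof.* We have $\bar p_{tt}=\operatorname{sign}\bar p$, $-\bar p_t(0)=\omega$ and $|\Delta\bar p|\le C\varepsilon^2$. Also, $\bar p$ vanishes on the lateral boundary. Let $\varphi\in W^{2,1}_2$ vanish on the lateral boundary and at the final time. Integration by parts gives, for $q=p-\bar p$,

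$$\int L^*q\,L^*\varphi+\int(h-\operatorname{sign}\bar p)\varphi=-\int\Delta\bar p\,\Delta\varphi+\int_{t=0}\Delta\bar p\;\varphi .\tag{3.2}$$

By monotonicity, $(h-\operatorname{sign}\bar p)\,q\ge-C\varepsilon^2|q|1_{\{t<m_0\}}$.

Let $D^2$ be the smallest number not less than $m_0+1$ such that $p=0$ for $t\ge D^2$. For any $x_0$ put

$$\psi=\exp\Big(-\kappa\sqrt{1+|x-x_0|^2/D^2}\Big),\qquad W=\psi q,\qquad N=\|L^*W\|_{L^2}.$$

Then $\|W_t\|_{L^2}^2+\|\Delta W\|_{L^2}^2\le N^2$. Since $W=0$ for $t\geq D^2$,

$$\|W\|_{L^2}\le D^2N,\qquad\|\nabla W\|_{L^2}\le DN,\qquad\|W(0)\|_{L^2}\le2DN .$$

Both $\psi L^*q$ and $\psi^{-1}L^*(\psi^2q)$ thus differ from $L^*W$ by $O(\kappa N)$ in $L^2$. Fix $\kappa$ small and take $\varphi=\psi^2q$ in (3.2). We get $\frac12N^2\le C\varepsilon^2D^{n/2+2}N$, so that

$$N\le C\varepsilon^2D^{n/2+2}.\tag{3.3}$$

Let $r=(D^2-m_0)^{1/2}\ge cD$. By (3.3), $\|p\|_{(x_0,D^2),r}\le C\varepsilon^2D^3\le\delta r^4$ for small $\varepsilon$. By Remark 2.1, $p=0$ for $t>D^2-r^2/4$. Hence $D^2=m_0+1$, and (3.3) gives (3.1). $\square$

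The maximum principle now bounds $L^*p$ uniformly. By interior estimates for the backward heat equation, $p-\bar p\to0$ uniformly at unit distance from the lateral boundary, up to $t=0$.

The switching times will be described by a travelling wave $\Psi$, characterized by

$$\Psi''''-\Psi''+\operatorname{sign}\Psi=0\ \text{ in }\mathbb R,\qquad\operatorname{supp}\Psi=[0,\infty[,\qquad\Psi(\sigma)\sim\sigma^2/2\ \text{ as }\sigma\to\infty .\tag{3.4}$$

**Theorem 3.1** *Problem (3.4) has a unique solution, and its positive zeros form a sequence $\sigma_1>\sigma_2>\dots\to0$.*

*Assume $(\mathcal A)$, and let $K$ be a compact subset of $\{x\in\Omega:v_0(x)\ne0,\ \nabla v_0(x)\neq0\}$. For all sufficiently large $M$ there is a function $\tau$, of class $C^1$ near $K$, such that for every $x\in K$*

$$u^*(x,t)=(-1)^{k+1}M\operatorname{sign}v_0(x)\quad\text{for }t_k(x)<t<t_{k+1}(x),\ k\ge0,$$

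$$y^*(x,t)=z_d(x,t),\quad u^*(x,t)=u_s(x,t)\quad\text{for }\tau(x)<t<T .$$

*The times $0=t_0<t_1(x)<t_2(x)<\cdots$ converge to $\tau(x)$ and satisfy (1.3). As $M\to\infty$, uniformly on $K$ and for each fixed $k\ge1$,*

$$M\tau(x)\to|v_0(x)|,\qquad M^2\big(\tau(x)-t_k(x)\big)\to\sigma_k|\nabla v_0(x)|^2 .\tag{3.5}$$

*Proof.* Consider any sequence $\varepsilon\to0$ and any points $x_\varepsilon\in K$. It suffices to prove the assertions at $x_\varepsilon$ along a subsequence. By symmetry we may assume $v_0(x_\varepsilon)>0$.

In the rescaled variables put $x_0=x_\varepsilon/\varepsilon$ and $\xi=\nabla\omega(x_0)$. Then $c\varepsilon\le|\xi|\le C\varepsilon$. After a rotation, $\xi=|\xi|e_n$.

*Step 1: the outer scale.* Let $\hat\tau$ be the largest $t$ such that $(x_0,t)\notin S$. By Proposition 3.1 and $(\mathcal D)$, $\hat\tau-v_0(x_\varepsilon)\to0$. Move the point $(x_0,\hat\tau)\in\partial S$ to the origin.

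For a small fixed $r_0$, the functions $p_{r_0}$ converge to $\frac12(-t)_+^2$ in $Z_2$. Moreover $p(0,t)>0$ from the initial time until $t=-r_0^2$. Since $\nabla\bar p+\xi\bar p_t=O(\varepsilon^2)$ in $Z_{r_0}$, (3.1) gives

$$\|\nabla p+\xi p_t\|_{r_0}\le C\varepsilon^2 .$$

*Step 2: descent to the scale $\varepsilon$.* We apply Proposition 2.5 to $p_{r_0}$ in case (T), with $\lambda^0=(1,1)$ and $\delta_1\le\vartheta^4/4$. The derivatives used are $\partial_i+\xi_i\partial_t$, for which $E\le C\varepsilon^2$. As long as the scales $r_j=r_0\vartheta^j$ are good, (2.7) yields

$$\|\nabla p+\xi p_t\|_{r_j}\le C\varepsilon^2r_j^2,\qquad\text{hence}\qquad\|\nabla(p_{r_j})\|_1\le C\varepsilon/r_j .\tag{3.6}$$

The last quantity is at most $\delta_2$ when $r_j\ge R\varepsilon$, for a fixed large $R$. So all scales are good up to and including the first one, $r_J$, below $R\varepsilon$. In particular,

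$$p(0,t)\ge ct^2\qquad\text{for }-r_0^2\le t\le-\vartheta^2r_J^2.\tag{3.7}$$

*Step 3: the travelling wave.* Put $\tilde p=p_{|\xi|}$. Since $r_J$ is comparable to $|\xi|$, Step 2 gives a subsequence converging to a solution $P$ in $\mathbb R^{n+1}$, with $|P|\le C(1+|x|^4+t^2)$. By (3.6), $\nabla P+e_nP_t=0$.

Thus $P=\Psi(x_n-t)$, and $\Psi$ solves the equation in (3.4). By the definition of $\hat\tau$, $\Psi=0$ on $]-\infty,0]$. By $(\mathcal D)$, $0\in\operatorname{supp}\Psi$. By (3.7), $\Psi>0$ near $+\infty$. Together with the growth bound, this gives

$$\Psi=\sigma^2/2+A_1\sigma+A_2+A_3e^{-\sigma}\qquad\text{near }+\infty.$$

For a function $w$ set $I[w]=w'w''-ww'''+ww'$. Then $I[\Psi]'=\Psi''^2+\Psi'^2+|\Psi|$. So $I[\Psi]>0$ on $]0,\infty[$, and all positive zeros of $\Psi$ are simple. In particular, $\Psi$ solves (3.4).

For uniqueness, translate two solutions of (3.4) so that their coefficients $A_1$ agree. Their difference $w$ satisfies $I[w]'\ge w''^2+w'^2$, and $I[w]$ tends to zero at both ends of $\mathbb R$. Hence $w=0$, and the support condition shows that the relative translation is zero.

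*Step 4: the inner scale.* We have $\Psi=O(\sigma^4)$ at $0$. As $r\to0$, a subsequence of $P_r=r^{-4}\Psi(rx_n-r^2t)$ therefore converges to a function of $x_n$ alone. By $(\mathcal D)$, this limit is a profile. It follows that the zeros of $\Psi$ accumulate at $0$.

Fix $r$ such that $P_r$ is within $\delta_0/2$ of a profile in $Z_2$. Theorem 2.1 applies to $\tilde p_r$ for small $\varepsilon$. Since $(r\partial_n+\partial_t)P_r=0$, estimate (2.9) gives $\gamma_t\to r>0$. So the control chatters at the origin.

Moreover, by (2.8), there is $\sigma_*>0$, independent of $\varepsilon$, such that the zeros of $\tilde p(0,\cdot)$ in $]-\sigma_*,0[$ are simple. On compact subsets of $]-\infty,0[$, $\tilde p(0,t)\to\Psi(-t)$ in $C^1$. By Step 1 and (3.7), $\tilde p(0,t)>0$ for all $t\le-C$ in its domain.

The negative zeros of $\tilde p(0,\cdot)$ are therefore simple and form an increasing sequence, whose $k$-th term tends to $-\sigma_k$. One unit of time for $\tilde p$ corresponds to $\varepsilon^2|\xi|^2=|\nabla v_0(x_\varepsilon)|^2/M^2$ in the original variables. This proves (3.5), with $\tau=\hat\tau/M$.

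Finally, near the junction point $\partial S$ is a $C^1$ hypersurface transversal to the time axis, and the half-line above this point lies in $S$. Since $p=0$ for $t\geq m_0+1$, the hypersurface is locally the graph of $\tau$. $\square$

**Remark 3.1** Since $v_0=0$ on $\partial\Omega$, the set $\{v_0\ne0,\ \nabla v_0\ne0\}$ is nonempty unless $v_0\equiv0$. Under $(\mathcal A)$, every nonzero initial error therefore leads to chattering on an open set of points $x$ once $M$ is large. This includes the minimization of $\int_Qy^2$ subject to $y_t-\Delta y=u$ and $|u|\le M$.

### 3.2 A Second Case: Arbitrary Bounds in One Space Dimension

Now $n=1$, state constraints are allowed, and we assume only the hypotheses of Section 1.

Let $\mathcal R=\bar I\times[T_0,T_1]\subset G$ be a rectangle whose upper side lies in $S$. For $x\in I$, the *entry time* is

$$\tau(x)=\min\{t\in[T_0,T_1]:\ \{x\}\times]t,T_1]\subset S\}.$$

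If $\tau(x)>T_0$, then $(x,\tau(x))\in\partial S$. Every point of $G$ at which a maximal vertical segment of $S$ begins is obtained in this way from a rectangle with rational vertices.

**Proposition 3.2** *There are $r_0>0$ and $C$ such that $|p|\le Cr^4$ in $Z_r(x,t)$ whenever $x\in I$, $\tau(x)\le t\le T_1$ and $r\le r_0$.*

*Proof.* For small $r_0$, the segment $\{x\}\times]t,t+r_0^2[$ lies in $S$. By scaling and iteration, it suffices to find $\vartheta_1<1$ and $\Lambda$ such that every solution in $Z_1$ with $\{0\}\times]0,1[\subset S$ satisfies

$$\sup_{Z_{\vartheta_1}}|p|\le\vartheta_1^4\max\Big(\Lambda,\sup_{Z_1}|p|\Big).$$

Suppose this fails for a sequence $\Lambda\to\infty$, and divide $p$ by the maximum. A limit $w$ satisfies $\mathcal Lw=0$ and $|w|\le1$. Also $\partial_x^jw=0$ on $\{0\}\times]0,1[$ for $j\le3$.

Since $w_{xxxx}=w_{tt}$, all derivatives of $w$ vanish at the origin. Hence $|w|\le C\vartheta_1^5$ in $Z_{\vartheta_1}$, with an absolute constant $C$. This is a contradiction if $C\vartheta_1<1$. $\square$

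**Proposition 3.3** *If $x_1<x<x_2$ are in $I$ and $x_2-x_1\le r_0$, then*

$$\tau(x)\le\max\big(\tau(x_1),\tau(x_2)\big)+C(x_2-x_1)^2 .\tag{3.8}$$

*Consequently $\tau$ has finite pointwise variation.*

*Proof.* Let $t_*$ be the maximum in (3.8). In $\mathbb R\times]t_*,\infty[$, let $\tilde p=p$ on $[x_1,x_2]\times]t_*,T_1]$ and $\tilde p=0$ elsewhere. Since $p$ vanishes near three sides of this rectangle, $\tilde p$ is a solution.

Rescale so that $x_2-x_1=1$. By Proposition 3.2, $N(t)=\int\tilde p^2dx\le C$. By (2.1) and Poincaré's inequality,

$$N''\ge2\int\tilde p_{xx}^2\,dx\ge N .$$

Since $N=0$ for large $t$, we get $N(t)\le Ce^{-(t-t_*)}$. By Proposition 2.2(ii), $\tilde p=0$ for $t\ge t_*+C$. This is (3.8).

For the variation we may assume $|I|\le r_0$. Take a finite sample of points of $I$. Without changing its variation, remove points until the values of $\tau$ strictly alternate between peaks and valleys.

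Suppose there are $k\ge1$ interior peaks. The intervals spanned by the two neighbours of each peak do not overlap, so one of them has length at most $|I|/k$. By (3.8), deleting that peak lowers the variation by at most $2C|I|^2/k^2$. After a new reduction, at most $k-1$ interior peaks remain.

A sample without interior peaks has variation at most $2(T_1-T_0)$. The variation is therefore bounded by $2(T_1-T_0)+2C|I|^2\sum_kk^{-2}$. $\square$

The next proposition takes the place of a smallness assumption.

**Proposition 3.4** *Let $P$ be a solution in $\mathbb R^2$ with constant coefficient. Suppose that $|P|\le Cx_+^4$ and that the line $\{x=0\}$ lies in $\partial S(P)$. Then a sequence of rescalings $P_{(0,t_k),r_k}$ converges locally uniformly to a profile $\phi(x)$.*

*Proof.* Let $\sigma>0$, and let $W\in H^2(\mathbb R)$ have compact support in $[0,\infty[$. With $v=W/(x+\sigma)$ we have $W''v''=(x+\sigma)v''^2+(v'^2)'$. Hence

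$$\int_0^\infty W''\Big(\frac W{x+\sigma}\Big)''dx\ge0 .\tag{3.9}$$

Let $w$ be a difference quotient of $P$ in time. It vanishes for $x\le0$, and $w\mathcal Lw\le0$ by monotonicity. Let $\chi\in C_c^\infty(]-2,2[)$ equal $1$ on $[-1,1]$. Multiply the inequality by $\chi(x)^2\chi(t)^2/(x+\sigma)$ and integrate over $\{x>0\}$.

By (3.9) with $W=\chi(x)w$, the term containing $w_{xxxx}$ is bounded below by commutator terms supported in $\{1\le x\le2\}$. The term containing $-w_{tt}$ equals

$$\iint\frac{\chi(x)^2}{x+\sigma}\Big[\big(\partial_t(\chi(t)w)\big)^2-\chi'(t)^2w^2\Big]dx\,dt .$$

All the negative contributions are controlled by $\int_{-2}^2\int_0^2w_{xx}^2$, uniformly in $\sigma$. This integral stays bounded, since $P\in W^{4,2}_{2,loc}$. Letting $\sigma$ and the time step tend to zero, we obtain

$$\int_{-1}^1\int_0^1\frac{P_{tt}^2}{x}\,dx\,dt<\infty .$$

It follows that $\varrho^{-1}\int_{-1}^1\int_0^\varrho P_{tt}^2\,dx\,dt\to0$ as $\varrho\to0$. By averaging in time, there are $\varrho_k\to0$ and $t_k$ such that $\|P_{tt}\|_{(0,t_k),\varrho_k}\to0$.

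Take $r_k=\varrho_k/R_k$, with $R_k\to\infty$ sufficiently slowly. A subsequence of $P_{(0,t_k),r_k}$ converges to a solution $\tilde P$ in $\mathbb R^2$ with $\tilde P_{tt}=0$ and $|\tilde P|\le Cx_+^4$. For each $x$, $\tilde P(x,\cdot)$ is affine and bounded, hence constant. By $(\mathcal D)$, $\tilde P$ is a profile. $\square$

**Theorem 3.2** *Let $n=1$ and assume the hypotheses of Section 1. The entry time $\tau$ has bounded variation on $I$, and there is an open set $O\subset I$ with the following properties.*

*(i) On $O$, $\tau$ is locally of class $C^{1,1/8}$ and $\tau'\ne0$. The optimal control chatters at $(x,\tau(x))$ for every $x\in O$.*

*(ii) $\tau'=0$ almost everywhere in $I\setminus O$.*

*(iii) If $\tau$ is continuous on an open interval that does not meet $O$, it is constant there.*

*Proof.* By Proposition 3.3, the graph of $\tau$, completed by vertical segments at its discontinuities, is a rectifiable curve. Parametrize it by arclength as $z(s)=(X(s),\Theta(s))$, with $X$ nondecreasing.

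Let $\mathcal N$ be the Borel set of parameters $s$ such that:

- $\tau$ is continuous at $X(s)$;
- $z$ is differentiable at $s$, with $\Theta'(s)\neq0$;
- $z(s)$ is not a Fuller point.

For such $s$ we have $\Theta(s)>T_0$, so $z(s)\in\partial S$.

*Step 1: $\mathcal N$ is negligible.* Suppose that $s_0\in\mathcal N$ is a density point of $\mathcal N$. Put $z_0=z(s_0)$ and $x_0=X(s_0)$. After reflecting $x$ if necessary, $\Theta'(s_0)>0$.

We rescale by $r\to0$ at $z_0$. The point of the curve with parameter

$$s=s_0+r^2\sigma/\Theta'(s_0)\tag{3.10}$$

is mapped to $(O(r),\sigma+o(1))$, uniformly for bounded $\sigma$. By density, every point of the line $\{x=0\}$ is a limit of rescaled points $z(s)$ with $s\in\mathcal N$.

Proposition 3.2 applies at these points. So a subsequence of $p_{z_0,r}$ converges to a solution $P$ with coefficient $\lambda(z_0)$ and $|P|\le Cx^4$. By $(\mathcal D)$, the line $\{x=0\}$ does not meet $S(P)$.

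Since $\tau$ is continuous at $x_0$ and $X$ is $1$-Lipschitz, we have $\tau(x)\le\tau(x_0)-c(x_0-x)$ for $x<x_0$ close to $x_0$. Hence the rescaled singular sets eventually contain every compact subset of $\{x<0\}$. Thus $P=0$ for $x\le0$, and Proposition 3.4 applies.

There are therefore $\sigma_*$ and $\varrho>0$ such that $P_{(0,\sigma_*),\varrho}$ is within $\delta_0/2$ of a profile in $Z_2$. For small $r$ in the subsequence, Theorem 2.1 applies to the corresponding rescaling of $p$. All parameters (3.10) with $|\sigma-\sigma_*|<\varrho^2/8$ then lie outside $\mathcal N$.

These parameters fill an interval of length at least $cr^2$, within distance $Cr^2$ of $s_0$. This contradicts the choice of $s_0$. So $\mathcal N$ is negligible.

*Step 2: conclusion.* Let $F$ be the set of continuity points $x$ of $\tau$ such that $\tau(x)>T_0$ and $(x,\tau(x))$ is a Fuller point. Near such a point, $\partial S$ is a $C^{1,1/8}$ curve $x=\gamma(t)$, and

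$$\gamma(\tau(\tilde x))=\tilde x\qquad\text{for }\tilde x\text{ near }x.\tag{3.11}$$

Let $O$ be the set of $x\in F$ with $\gamma'(\tau(x))\ne0$. By (3.11), $O$ is open and $\tau=\gamma^{-1}$ locally on $O$. Theorem 2.1 gives (i).

By (3.11), $\tau$ is not differentiable at any point of $F\setminus O$. Outside $F$, a point where $\tau'$ exists and is nonzero has the form $X(s)$, where either $s\in\mathcal N$ or $z$ has no unit tangent at $s$. These parameters form a null set, and $X$ is Lipschitz. Since $\tau$ is differentiable almost everywhere, (ii) follows.

Finally, let $\tau$ be continuous on an open interval $I'$ disjoint from $O$. If $I'$ met $F$, then (3.11) and the mean value theorem would give a point of $O$ in $I'$. So $I'\cap F=\emptyset$. By Step 1, $\Theta'=0$ almost everywhere over $I'$, which proves (iii). $\square$

**Remark 3.2** The alternative $\tau'=0$ does occur. Take $-a=b=1$, no state constraint, and $t_*\in]0,T[$. Let $\chi\in C_c^\infty(\Omega)$ be nonnegative and equal to $1$ on an open interval $I'$. Put

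$$p=\tfrac12\chi(x)(t_*-t)_+^2,\qquad u^*=-1_{\{t<t_*\}},\qquad z_d=Y(u^*)-L^*p .$$

The optimality system holds, so $u^*$ is optimal. In $G=I'\times]0,T[$ we have $u_s=0$ and $\tau\equiv t_*$, and the control jumps once.

**Remark 3.3** Equation (2.1) is invariant under time reversal, so Theorem 3.2 also holds for exit times, with the switchings following the junction. The theorem does not describe the junction at the discontinuities of $\tau$ or at the points where $\tau'=0$. We do not prove it for $n\ge2$, because the weighted inequality (3.9) removes the dependence on time, but not the dependence on the tangential space variables.
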